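# A Short Convergence Proof for a Newton Method with a Two-dimensional Search

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bartholomew-Biggs (2003) gave a global convergence theorem for a trust-region method whose steps combine the Newton and steepest descent directions. It concerns functions which are bounded below and whose Hessian eigenvalues are, in modulus, bounded and bounded away from zero. We replace the four lemmas and two auxiliary theorems of its proof by one short lemma and a summation. The original proof tacitly assumes that the iterates stay where the Hessian bounds hold, and that the initial trial radii stay away from zero. On these premises we reach the same conclusion, with indefinite Hessians allowed: the gradient falls below every positive tolerance.

The second premise can be dropped if the Hessians at the iterates are positive definite and the radius expansion factor is at least $\sqrt2$. Examples show that the theorem is false if read without any added premise, and that $\sqrt2$ cannot be lowered even for strongly convex functions.

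## 1 Introduction

Let $f$ be twice differentiable on $\mathbb R^n$, with gradient $g$ and Hessian $G$. The Newton step $p=-G^{-1}g$ may fail to reduce $f$, and one remedy is to combine it with a multiple of $-g$. Algorithm 2 of Bartholomew-Biggs (2003), a paper which we call [BB], does this within a trust region.

The main result of [BB], its Theorem 3, supposes that $f$ is bounded below and that the eigenvalue bounds of Assumption 1 below hold on a neighbourhood $N$ of a strong local minimizer. It asserts that a run started in $N$ terminates at a stationary point. As its proof shows, this means that $\|g\|$ falls below any given positive tolerance. That proof relies on two premises which the statement omits.

*(a)* The eigenvalue bounds are used at all iterates and along all trial steps, so these are taken to lie in $N$.

*(b)* The proof of Theorem 2 in [BB] infers that repeated halving never leaves the radius below a fixed constant. This requires the halving to start at or above that constant.

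Our proof needs *(a)* only at the iterates, and *(b)* with any positive constant. It therefore covers every case to which the original argument applies. We also give conditions under which *(b)* is unnecessary. The printed statement cannot be proved with no premise added, because it is then false.

We know of no proof of the theorem other than the one in [BB]. The related work, and our debts to it, are as follows.

*(i)* Steps in the plane of $p$ and $g$ go back to the dogleg method of Powell (1970); see also Byrd et al (1988). Comparison with a steepest descent step, used in Lemma 1, and the conjugacy used in Lemma 2 are standard in this setting. The inequalities of Lemma 1 appear, with other constants, in [BB].

*(ii)* Our central device is that gradients bounded away from zero force the path of iterates to have finite length. This is a classical argument associated with Powell (1975); see also Moré (1983). Examining the last rejected trial is the usual way to analyse backtracking, as in Bertsekas (1999, Proposition 1.2.1). Noll & Rondepierre (2013) study searches whose first trial is inherited from the previous iteration.

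*(iii)* Recent streamlined analyses work through a lower bound on the radius. Curtis et al (2018) obtain one by resetting the radius in proportion to $\|g\|$, which is the counterpart of *(b)*. Rieussec & Bastin (2026) make such a bound a structural condition and verify it for several update rules. For the method of [BB] it can fail.

Section 2 describes the method and section 3 contains the whole convergence proof, which uses none of the results just cited. Section 4 gives the counterexamples and section 5 compares the two proofs.

## 2 The two-dimensional step and the algorithm

### 2.1 Trial steps

Norms are Euclidean. At a point $x$ where $g\ne0$ and $G$ is nonsingular, put

$$Q(s)=g^Ts+\tfrac12s^TGs,\qquad \mu=|g^TGg|/\|g\|^2 .$$

For a fixed constant $m>0$, the scaled steepest descent vector is

$$q=-tg,\qquad t=\begin{cases}1/\mu&\text{if }\mu\ge m,\\ \|p\|/\|g\|&\text{if }\mu<m.\end{cases}\tag{2.1}$$

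A *trial step of radius* $\rho\in(0,1]$ is a vector $s=\alpha q+\beta p$ which minimizes $Q$ subject to $\alpha^2+\beta^2=\rho^2$. As in the analysis in [BB], this minimization is exact. When $G$ is positive definite, $p$ minimizes $Q$ over $\mathbb R^n$ and so is a trial step of radius 1. The quality of a trial step is measured by

$$\sigma=\frac{f(x+s)-f(x)}{Q(s)} .$$

### 2.2 The iteration

The parameters satisfy $0<\eta_1<1$, $\tau_1>0$, $0<\tau_2<1-\tau_1$ and $0<k_2<1<k_1$. Initially $\Delta=\|p\|$. The method stops if $g=0$, and otherwise proceeds as follows.

**Algorithm 2 of [BB]**

1. If $G$ is positive definite and $s=p$ gives $\sigma\ge\eta_1$, accept $s$ and go to step 3.
2. Starting from $\rho=\min(1,\Delta/\|p\|)$, halve $\rho$ until the trial step $s$ of radius $\rho$ gives $\sigma\ge\eta_1$. Accept this step.
3. Replace $x$ by $x+s$ and set
$$\Delta=\begin{cases}k_1\|s\|&\text{if }|\sigma-1|\le\tau_1,\\ k_2\|s\|&\text{if }\sigma\le\tau_2,\\ \|s\|&\text{otherwise.}\end{cases}$$

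A subscript $j=0,1,\dots$ marks values at the $j$-th iterate. In particular, $s_j$ is the accepted step and $\rho_j$ is its radius.

## 3 Convergence

**Assumption 1** Every eigenvalue $\lambda$ of $G$ satisfies $m<|\lambda|<M$, where $M$ is a constant and $m$ is the constant in (2.1).

**Lemma 1** If Assumption 1 holds at $x$, every trial step $s$ of radius $\rho$ satisfies

$$\|s\|\le\frac{2\rho\|g\|}{m},\qquad -Q(s)\ge\frac{\rho\|g\|^2}{2M}.\tag{3.1}$$

**Proof**
We have $\mu\le M$ and $1/M\le\|p\|/\|g\|\le1/m$. So both branches of (2.1) give $1/M\le t\le1/m$ and $t\mu\le1$. Thus $\|p\|$ and $\|q\|$ are at most $\|g\|/m$, which yields the first inequality. For the second, $\rho q$ is a competitor in the minimization defining $s$, so

$$-Q(s)\ge-Q(\rho q)\ge\rho t\|g\|^2\left(1-\tfrac12\rho t\mu\right)\ge\frac{\rho\|g\|^2}{2M}.\qquad\blacksquare$$

By (3.1), $-Q(s)\ge m\|g\|\|s\|/(4M)$. The mean value theorem gives $f(x+s)-f(x)=g(x+\xi s)^Ts$ for some $\xi\in(0,1)$, and hence

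$$|\sigma-1|\le\frac{4M}{m\|g\|}\Big(\|g(x+\xi s)-g(x)\|+\tfrac12M\|s\|\Big).\tag{3.2}$$

Since the gradient is continuous, $\sigma\to1$ as $\rho\to0$ at fixed $x$. The halving in step 2 therefore ends.

The next lemma is needed only for removing premise *(b)*.

**Lemma 2** If Assumption 1 holds at $x$, $G$ is positive definite and $\rho\le\frac12$, then every trial step of radius $\rho$ satisfies $\|s\|\ge\rho\|p\|/\sqrt2$.

**Proof**
Here $t=1/\mu$, which makes $q^TG(p-q)=0$. Since $p-s=(1-\alpha-\beta)q+(1-\beta)(p-q)$,

$$2Q(s)+p^TGp=(p-s)^TG(p-s)=a(1-\alpha-\beta)^2+b(1-\beta)^2,$$

where $a=q^TGq>0$ and $b=(p-q)^TG(p-q)\ge0$. Both $1-\alpha-\beta$ and $1-\beta$ are positive on the circle $\alpha^2+\beta^2=\rho^2$. Hence any move on this circle which raises $\alpha+\beta$ without lowering $\beta$ strictly reduces $Q$.

If $\alpha<0$, changing its sign is such a move. If $\beta<\rho/\sqrt2$, so is moving to $\alpha=\beta=\rho/\sqrt2$. A minimizer therefore has $\alpha\ge0$ and $\beta\ge\rho/\sqrt2$. As $p^Tq=t\,g^TG^{-1}g>0$, we obtain $\|p\|\|s\|\ge p^Ts\ge\rho\|p\|^2/\sqrt2$. $\blacksquare$

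**Theorem 1** Let $f$ be twice differentiable and bounded below, and let Assumption 1 hold at every iterate of Algorithm 2. Suppose that either

(A) the radii with which step 2 starts are bounded away from zero, or

(B) $k_1\ge\sqrt2$ and every $G_j$ is positive definite.

Then for every $\varepsilon>0$ some iterate has $\|g_j\|\le\varepsilon$.

**Proof**
Suppose that $\|g_j\|>\varepsilon$ for all $j$. The acceptance test and (3.1) give

$$f(x_j)-f(x_{j+1})\ge\frac{\eta_1\varepsilon}{2M}\,\rho_j\|g_j\|,$$

and so $\sum\rho_j\|g_j\|<\infty$. Hence $\rho_j\to0$. By (3.1) we also have $\sum\|s_j\|<\infty$, so the iterates converge.

For each $j$ take any trial step at $x_j$ of radius at most $2\rho_j$. These steps tend to zero by (3.1). The two points at which the gradient is evaluated in (3.2) then have the same limit, so $\sigma\to1$. For large $j$, therefore, no trial of radius $2\rho_j$ was rejected. Since also $\rho_j<1$, the accepted step was the first trial of step 2, and

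$$\rho_j=\Delta_j/\|p_j\|\to0,\qquad \Delta_j\le\rho_j\|g_j\|/m\to0.\tag{3.3}$$

This contradicts (A).

Under (B), we use $\sigma\to1$ for the accepted steps. Step 3 and Lemma 2 give, for large $j$,

$$\Delta_{j+1}=k_1\|s_j\|\ge\frac{k_1}{\sqrt2}\,\rho_j\|p_j\|\ge\Delta_j>0,$$

which again contradicts (3.3). $\blacksquare$

We can now state the result in the setting of Theorem 3 of [BB].

**Corollary** Let $f$ be twice differentiable and bounded below. Let Assumption 1 hold on a neighbourhood $N$ of a strong local minimizer $x^*$, and let the iterates remain in $N$. Then $\inf_j\|g_j\|=0$ under (A). The same holds without (A) if $k_1\ge\sqrt2$, $N$ is connected and $G$ is continuous on $N$.

**Proof**
The first claim is case (A) of Theorem 1. For the second, $G(x^*)$ is positive semidefinite and nonsingular. The least eigenvalue of $G$ is continuous and never zero on the connected set $N$, so it is positive throughout. Thus (B) holds. $\blacksquare$

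Because $f$ decreases, the iterates certainly remain in $N$ when $N$ contains the level set $\{x:f(x)\le f(x_0)\}$.

If $N$ in the Corollary is convex and $G$ is continuous there, the iterates also reach or converge to $x^*$. Indeed, on $N$ we then have $\|g(x)\|\ge m\|x-x^*\|$ and $f(x)-f(x^*)\ge\frac m2\|x-x^*\|^2$. The first inequality shows that $f(x_j)$ decreases to $f(x^*)$, and the second then gives $x_j\to x^*$.

## 4 Two worked examples

This section is not needed for the convergence proof. It shows that the three conditions on the expansion factor, on remaining in $N$ and on connectedness are each necessary in the second claim of the Corollary.

**Theorem 2** Let $\eta_1,\tau_1,\tau_2,k_2$ have any admissible values. In each case below there are a $C^2$ function on $\mathbb R^2$ which is bounded below, constants $m$ and $M$, and a run of Algorithm 2 with $\|g_j\|\ge\frac12$ for all $j$.

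(I) For any $k_1\in(1,\sqrt2)$: the function is strongly convex and satisfies Assumption 1 everywhere.

(II) For any $k_1>1$: Assumption 1 holds on a convex neighbourhood of a strong local minimizer, and the run starts in this neighbourhood but leaves it. The whole run also lies in a larger, disconnected neighbourhood on which Assumption 1 holds.

**Proof**
*A quadratic on which $\Delta$ shrinks.* Write $x=(u,v)$ and, for small $\delta\in(0,\frac12)$, let

$$F(u,v)=\tfrac12(u^2+dv^2)-u-ev,\qquad (d,e)=\begin{cases}(\delta^3,\delta^2)&\text{in case I,}\\(-\delta^2,\delta)&\text{in case II.}\end{cases}$$

We shall take $m<\frac12$, so that the first branch of (2.1) applies near the origin. At the origin $p=(1,e/d)$ and $q=t(1,e)$, where $t\to1$ as $\delta\to0$. There we put

$$A=-g^Tq=t(1+e^2),\qquad B=-g^Tp=1+e^2/d .$$

Consider a trial step for $F$ at $x$ with radius $\rho=\Delta/\|p\|$. As $(x,\Delta)\to(0,0)$, the function $Q(\rho\sin\theta\,q+\rho\cos\theta\,p)/\rho$ tends uniformly to $-A\sin\theta-B\cos\theta$. This limit has a unique minimizer modulo $2\pi$. Hence, with $p$ and $q$ evaluated at the origin,

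$$\frac s\Delta\to w=\frac{Aq+Bp}{\sqrt{A^2+B^2}\,\|p\|}.$$

In case I, $p=(1,1/\delta)$ and $B=1+\delta$, so $\|w\|\to1/\sqrt2$ as $\delta\to0$. In case II, $p=(1,-1/\delta)$ and $B=0$, so $w=q/\|p\|\to0$. In both cases $w$ has positive components.

We may therefore fix $\delta$ and $r$ with $k_1\|w\|<r<1$. There is then an $\ell\in(0,\frac12)$ such that, for $x\in S=[0,\ell]^2$ and $0<\Delta\le\ell$, we have $\rho<1$ and

$$s\text{ has positive components},\qquad k_1\|s\|\le r\Delta.\tag{4.1}$$

*The function.* Take $0<\omega\le(1-r)\ell/(\sqrt2k_1)$. Choose a convex $C^2$ function $h$ such that

- $h(z)=|z|^3/(3\omega^2)$ on $[-\omega,0]$ and $h=0$ on $[0,1]$;
- $e\,h(1/\delta)\ge1$, and $h''(z)=1$ for large $|z|$.

Such an $h$ is obtained by prescribing a continuous $h''\ge0$ and integrating twice. Put

$$f(u,v)=F(u,v)+h(u)+e\,h(v).$$

Since $d+e>0$, this grows quadratically at infinity and is bounded below. It agrees with $F$ on $S$, as do its first two derivatives.

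*The run.* At $x_0=(-\omega,-\omega)$ we have

$$g=-(\omega+2,\ d\omega+2e),\qquad G=\operatorname{diag}(1+2/\omega,\ d+2e/\omega).$$

So $G$ is positive definite and $p=(\omega,\omega)$. Direct calculation gives $f(0)-f(x_0)=Q(p)-(1+e)\omega/3$, and the Newton step is accepted. Thus $x_1=0$ and $\Delta_1\le(1-r)\ell$.

We claim that, for all $j\ge1$, $x_j$ has nonnegative components and

$$\|x_j\|+\frac{\Delta_j}{1-r}\le\ell.\tag{4.2}$$

This holds for $j=1$; suppose it holds for $j$. In case II the Newton step is not tried, because $G_j$ is indefinite. In case I it leads to $(1,1/\delta)$, where $f\ge1-\frac12(1+\delta)>0\ge f(x_j)$, so it is rejected.

By (4.1) and (4.2), the first trial of step 2 has $\|s\|\le\Delta_j$ and ends in $S$. It therefore has $\sigma=1$ and is accepted, with $\Delta_{j+1}=k_1\|s\|\le r\Delta_j$. This gives the claim for $j+1$. All iterates after $x_0$ thus lie in $S$, where $\partial f/\partial u=u-1<-\frac12$. Also $\|g_0\|>2$.

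*The hypotheses.* In case I the Hessian eigenvalues are bounded and at least $\delta^3$, which completes the proof of (I).

In case II, add to $f$ the term $(d\omega+2e)\chi(u)(v+\omega)$. Here $\chi$ is a fixed smooth function, equal to 0 for $u\le\frac12$ and to 1 for $u\ge\frac34$. The run is unchanged and $f$ is still bounded below. The gradient now vanishes at $x^*=(1,-\omega)$.

On the segment from $x_0$ to $x^*$, the diagonal entries of $G$ are at least $1$ and $d+2e/\omega$ respectively, while the off-diagonal entry is bounded independently of $\omega$. For small $\omega$, therefore, $G$ is positive definite on the segment and $x^*$ is a strong local minimizer. With suitable $m$ and $M$, Assumption 1 holds on a thin convex neighbourhood $N$ of the segment, and also on $S$. The run starts in $N$, leaves it at the first step and stays in $N\cup S$. $\blacksquare$

## 5 Discussion and Conclusions

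The proof in [BB] bounds the inner products of $p$, $q$ and $g$, estimates the model decrease in three curvature cases, derives an explicit acceptable radius and then proves a uniform decrease per iteration. Lemma 1 and case (A) of Theorem 1 reach the same conclusion more directly. The inequality $t\mu\le1$ removes the case analysis. Convergence of the iterates in the argument by contradiction removes the explicit radius, the uniform decrease and all use of the Hessian away from the iterates.

The quantitative information is easily recovered. If Assumption 1 also holds along the trial steps, Taylor's theorem and (3.1) give

$$|\sigma-1|\le M\|s\|^2/|Q(s)|\le8\rho M^2/m^2 .$$

Under (A) the radii $\rho_j$ are then bounded away from zero, so each iteration reduces $f$ by at least a fixed multiple of $\|g_j\|^2$.

The failures in section 4 arise because step 2 treats $\Delta$ as $\rho\|p\|$, whereas step 3 updates it from $\|s\|$, which may be smaller. Replacing $k_1\|s\|$ by $k_1\rho\|p\|$ in step 3 cures this. In the proof of Theorem 1 we then have $\Delta_{j+1}=k_1\Delta_j$ for large $j$, contrary to (3.3). For this modified method the theorem holds for every $k_1>1$, with neither (A) nor (B).

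Finally, we have read the instruction "exit" in the pseudocode of [BB] as passing to the update of $\Delta$, as the text there indicates. If it is read as skipping the update, then $\Delta$ is constant and the examples do not apply. In that case (3.3) again proves Theorem 1 without (A) or (B).
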